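# Just a phase: How many passes do we need for continuous invariance?

Claude

*Autonomous unpublished manuscript*

## Abstract

A network becomes exactly invariant to a finite group when its outputs are averaged over transformed copies of the input. Every copy costs a forward pass, and using too few makes the average discontinuous. For permutations of $n$ points in $\mathbb R^d$, Dym, Lawrence and Siegel left the required number of passes between a bound linear in $n$ and $n^{2(d-1)}$. We prove that it is exactly $n$ in the plane, and that in general it lies between $(d-1)(n-\log_2(2nd))$ and $d(n-1)$. For weighted graphs it is $(\frac12+o(1))n^2$. For shift invariance of a stride-$s$ CNN on color images it is exactly $s^2$. All the lower bounds come from breaking one cyclic symmetry at a time.

## 1. Introduction

Frame averaging [2] imposes a symmetry on an arbitrary backbone network. One selects a few transformed copies of the input, evaluates the backbone on each, and mixes the results. Sorting a point cloud selects a single copy, as does choosing the sampling grid of a strided CNN by its energy. Such choices are cheap, but they can jump under an arbitrarily small perturbation. Averaging over the whole group never jumps, but it may take $n!$ passes.

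Dym, Lawrence and Siegel [3] introduced *robust frames*, whose input-dependent weights give both invariance and continuity. Their bounds for point clouds leave a basic question open: must the number of passes grow exponentially with the number of features per point? The answer is **no**. For any finite group, the dimension of the input is always enough.

That many passes, however, can really be needed. To see why, we use a splitting that resembles an observation of Kong and Lucey [1]. Sub-sampling a signal at all offsets of a stride rearranges it into channels, and the rearrangement can be repeated one layer at a time. Consider the constant signal $[a,a,a,a]$ with $a\in\mathbb R^2$, and push its even and odd samples apart:

$$[a+u,\ a-u,\ a+u,\ a-u].$$

A unit shift exchanges the two phases, which amounts to replacing $u$ by $-u$. As $u$ turns through a half circle, the two shifted copies trade weights, so somewhere both are in use. Each phase is itself a constant signal and can be split again. All our lower bounds iterate this step.

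**Contributions:**

- We show that a stride-$s$ CNN must be evaluated at all $s^2$ phases for the average to be continuous and shift invariant.
- We determine the optimal size of robust frames for permutations. The answer is exact for planar clouds, asymptotically exact for weighted graphs, and within a factor $\frac{d}{d-1}+o(1)$ for clouds in $\mathbb R^d$.
- We construct, for every linear action of a finite group, a robust frame no larger than the input dimension. For point clouds it is computable in polynomial time.

## 2. Related Work

Kong and Lucey [1] used their rearrangement, known in signal processing as the polyphase decomposition, to remove stride from CNNs. They did not consider invariance or continuity. Chaman and Dokmanić [4] obtained exact shift invariance by selecting one phase adaptively, and Rojas-Gomez *et al.* [5] learned the selection.

The closest work is that of Dym, Lawrence and Siegel [3]. They gave robust frames of size $d(n-1)$ for clouds of *distinct* points. For arbitrary clouds, their summary of results records the gap $n/2<N\le n^{2(d-1)}$. Their lower bound separates $\lfloor n/2\rfloor$ coincident pairs one at a time by an antipodal argument, gaining at most $d-1$ passes per pair. Our Lemma 1 generalizes that step to nested phases of any prime stride.

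More recently, Appendix A of [6] raised the planar lower bound to the largest prime not exceeding $n$, and improved the upper bound for distinct points. It also connected frames with the analog category of a group, which Knudsen and Weinberger [7] bounded in terms of the largest Sylow subgroup. These upper bounds concern inputs without symmetries. Ours hold on all inputs.

## 3. Prerequisite: Frames as Measures on Orbits

Let a finite group $G$ act linearly on a finite-dimensional real space $V$. Write $G_x$ for the stabilizer of $x$, and $V^G$ for the subspace of fixed vectors.

**Definition 1** (Robust frame). A robust frame assigns to each $x$ a probability measure $\nu_x$ on the orbit $Gx$, such that

1. $\nu_{gx}=\nu_x$ for all $g\in G$;
2. $x\mapsto\sum_y\nu_x(y)f(y)$ is continuous for every continuous $f:V\to\mathbb R$.

Let $m(x)$ be the number of atoms of $\nu_x$. The size of the frame is $\max_x m(x)$, and $N(G,V)$ is the least possible size. For $S_n$ acting on $\mathbb R^{d\times n}$ we write $N(n,d)$.

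This is the notion of [3], with the weight of $g$ placed on $g^{-1}x$. To go back, pick one group element per atom. Our lower bounds also hold for signed measures of total mass one.

**Definition 2** (Phase). If $p$ divides the length of a cyclic signal, its $j$-th phase of stride $p$ consists of the positions congruent to $j$ modulo $p$.

The phases partition the signal, and the unit shift permutes them cyclically. We need three further tools.

**Property 1.** *Every $x$ has a neighborhood $O_x$ on which the following holds. For $z\in O_x$ we have $G_z\subseteq G_x$, and the **branches***

$$B_y(z)=\{hz:\ hx=y\},\qquad y\in Gx,$$

*are disjoint. The mass $\nu_z(B_y(z))$ is continuous in $z$, and it is nonzero if $\nu_x(y)\ne0$.*

*Proof.* Place disjoint closed balls around the points of $Gx$. For $z$ near $x$, each $hz$ lies in the ball around $hx$. This gives the first two claims. Now apply condition 2 to a function $f_y$ equal to one on the ball around $y$ and zero on the other balls, and shrink the neighborhood. ∎

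**Property 2.** *Let $\xi$ be a random seed, and let $c_\xi(x)\in Gx$ depend on $x$ only through its orbit. Suppose that $c_\xi(x_k)\to c_\xi(x)$ almost surely whenever $x_k\to x$. Then the law of $c_\xi(x)$ is a robust frame.*

This follows from dominated convergence. The last tool collects two classical Borsuk–Ulam theorems.

**Property 3.** *Let $p$ be prime, and let $\mathbb Z_p$ act on $\mathbb R^{k\times p}$ by cycling the columns. Let $Z$ be one of the following spaces:*

*(a) the sphere of an orthogonal representation of $\mathbb Z_p$ that has no nonzero fixed vector and has dimension greater than $k(p-1)$ [8];*

*(b) the space of $p$-tuples of distinct points in an open ball of $\mathbb R^d$, permuted cyclically, where $k\le d-1$ [9, 10].*

*Then every continuous equivariant map $Z\to\mathbb R^{k\times p}$ sends some point to a matrix in which each row is constant.*

## 4. Counting Passes for Strided CNNs

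Consider $L\times L$ images with $C$ channels, and let $s$ divide $L$. A CNN with circular padding, total stride $s$ and global pooling is a continuous function that is unchanged by shifts by multiples of $s$. Call any such function a *stride-$s$ backbone*. The remaining shifts form the group $G=\mathbb Z_s^2$.

**Theorem 1.** *Let $C\ge2$. Let real weights $w_g(x)$, summing to one, be such that*

$$x\mapsto\sum_{g\in G}w_g(x)f(gx)$$

*is continuous and shift invariant for every stride-$s$ backbone $f$. Then there is an image at which all $s^2$ weights are nonzero.*

*Proof.* Restrict to images of period $s$ in both directions, which form the space $\mathbb R^{C\times G}$. Every continuous function on this space extends to a backbone: apply it to each $s\times s$ cell and average. Hence $\nu_x=\sum_gw_g(x)\delta_{gx}$ is a signed robust frame on $\mathbb R^{C\times G}$. At least $m(x)$ of the weights at $x$ are nonzero.

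Factor the stride into a chain of subgroups $G=H_0\supset H_1\supset\dots\supset H_b=0$ with prime indices. We construct images $x_i$ with stabilizer $H_i$ and $m(x_i)=[G:H_i]$, starting from $x_0=0$.

Given $x_i$, put $r=[G:H_i]$ and $p=[H_i:H_{i+1}]$, and choose $g\in H_i\setminus H_{i+1}$. Each coset of $H_i$ consists of $p$ cosets of $H_{i+1}$, which $g$ permutes cyclically. An image fixed by $H_{i+1}$ can therefore be rearranged as a signal of length $p$ with $Cr$ channels, on which $g$ acts as the unit shift.

Let $U$ be the subspace in which every channel sums to zero. It has no nonzero vector fixed by $g$, and

$$\dim U=Cr(p-1)>r(p-1).$$

Let $Z\subset O_{x_i}$ be a small sphere in $x_i+U$ centered at $x_i$. The stabilizer of a point of $Z$ lies between $H_{i+1}$ and $H_i$ and omits $g$, so it equals $H_{i+1}$. By Property 3(a), Lemma 1 below applies with $k=r$. It gives $x_{i+1}\in Z$ with $m(x_{i+1})\ge rp$, which is the size of the whole orbit. At the end of the chain, $m(x_b)=s^2$. ∎

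A network of total stride 32 thus needs all 1024 phases, however they are selected or weighted.

The proof uses conditions 1 and 2 only through test functions such as $f_y$, which can be chosen piecewise linear. It is therefore enough to assume the hypothesis for ReLU CNNs. The same test functions show that all weights stay nonzero on an open set of images around $x_b$.

**Lemma 1.** *Fix a robust frame, an input $x$ and a prime $p$. Let $Z\subset O_x$ be a set whose points all have the same stabilizer $H$. Let $g\in G_x\setminus H$ satisfy $gZ=Z$ and $g^p\in H$. Suppose that the resulting action of $\mathbb Z_p$ on $Z$ satisfies the conclusion of Property 3 for some $k\le m(x)$. Then some $z\in Z$ has*

$$m(z)\ge m(x)+k(p-1).$$

*Proof.* For $z\in Z$ we have $gHg^{-1}=G_{gz}=H$. So $hH\mapsto hgH$ is a well-defined permutation of $G/H$, and all its cycles have length $p$. Number each cycle consecutively. This gives a function $\phi:G/H\to\mathbb Z_p$ with $\phi(hgH)=\phi(hH)+1$. Since $H$ and $g$ fix $x$, the point $hx$ depends only on $hH$ and is constant along each cycle.

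For $z\in Z$, the map $hH\mapsto hz$ is a bijection onto $Gz$. Each weight $\nu_z(hz)$ is continuous on $Z$. Indeed, if Property 1 is applied at a point of $Z$, the branches of nearby points of $Z$ are singletons.

Choose $k$ atoms $y_1,\dots,y_k$ of $\nu_x$, and define

$$\psi_{ij}(z)=\sum_{hH:\ hx=y_i,\ \phi(hH)=j}\nu_z(hz).$$

Because $\nu_{gz}=\nu_z$, we have $\psi_{ij}(gz)=\psi_{i,j+1}(z)$. Hence at some $z\in Z$ every row of $\psi(z)$ is constant.

Row $i$ sums to the mass of $B_{y_i}(z)$, which is nonzero. All its $p$ entries are therefore nonzero, and this branch contains at least $p$ atoms. Each of the other $m(x)-k$ atoms of $\nu_x$ has a branch containing at least one atom. The branches are disjoint, so the claim follows. ∎

## 5. Counting Passes for Permutations

A point cloud has no stride, but a group of coincident points can be read as a constant signal. Take four points in the plane. If we start from two coincident pairs, two splits are available and they force three passes. If we start from four coincident points, we can first separate the even phase from the odd phase. This extra split forces a fourth pass. The next theorem carries the recursion out in general.

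**Theorem 2.** *Let $n,d\ge2$. Then*

*(a) $N(n,d)\ge n$;*

*(b) $N(n,d)\ge(d-1)\big(n-\log_2(2nd)\big)$;*

*(c) for weighted graphs, that is, symmetric $n\times n$ matrices under relabeling of nodes, every robust frame has size at least $n^2/2-O(n\log n)$.*

*Proof.* **One split (inductive step):** Suppose that a point $a$ occurs in the cloud $x$ with multiplicity divisible by a prime $p$. Arrange its copies as a cyclic signal, and let $g\in S_n$ be the unit shift of this signal. Move the $j$-th phase of stride $p$ to $a+u_j$, where $u_0,\dots,u_{p-1}$ are distinct points of a small ball around zero.

All clouds obtained in this way have the same pattern of coincidences, and hence the same stabilizer $H$. The element $g$ cycles the $u_j$, with $g\notin H$ and $g^p\in H$. Lemma 1 and Property 3(b) give such a cloud $z$ with

$$m(z)\ge m(x)+(p-1)\min\{m(x),\,d-1\}.\tag{1}$$

**Arbitrary strides (part a):** Start with $n$ equal points, where $m=1$. While some point has multiplicity greater than one, split it using a prime divisor $p$ of that multiplicity. The number of distinct points grows by $p-1$, and by (1), $m$ grows by at least as much. The process ends with $m\ge n$.

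**Stride two (part b):** Write $n$ as a sum of $\alpha\le1+\log_2n$ powers of two. Start with $\alpha$ distinct points having these multiplicities. We can then make $n-\alpha$ splits of stride two.

Put $\lambda=\lceil\log_2(d-1)\rceil$. By (1), after $j$ splits we have $m\ge\min\{2^j,d-1\}$. So $m\ge d-1$ after $\lambda$ splits, and every later split adds at least $d-1$. This gives

$$N(n,d)\ge(d-1)(n-\alpha-\lambda+1),\tag{2}$$

which also holds trivially when $n-\alpha<\lambda$. Since $\lambda\le1+\log_2d$, part (b) follows.

**Graphs (part c):** Partition the nodes into $\alpha$ classes with the sizes above. Start from a diagonal matrix that takes a different value on each class. We maintain the property that $G_x$ is exactly the group of permutations preserving every class.

Suppose there are $r$ classes, one of which, $S$, has even size. Let $g$ be a unit shift of $S$, and give its two phases the signs $\sigma_i=\pm1$. For a small nonzero vector $u\in\mathbb R^r$, indexed by the classes, perturb $x$ as follows for each $i\in S$:

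- add $\sigma_iu_S$ to the entry $(i,i)$;
- add $\sigma_iu_T$ to the entries $(i,j)$ and $(j,i)$, for every $j$ in a class $T\ne S$.

By Property 1, the new stabilizer lies in $G_x$. It therefore consists of the elements of $G_x$ that preserve both phases. The shift $g$ sends $u$ to $-u$. Letting $u$ range over a small sphere, Lemma 1 and Property 3(a) give a gain of $\min\{m(x),r-1\}$.

Do this for $r=\alpha,\dots,n-1$. A step with $m(x)<r-1$ at least doubles $m$, so there are at most $1+\log_2n$ such steps. The total gain is at least

$$\sum_{r=\alpha}^{n-1}(r-1)-n(1+\log_2n)=\frac{n^2}{2}-O(n\log n).\qquad∎$$

## 6. Eliminating the Remaining Passes

We now construct frames that match these counts. In the plane we label the roots of a polynomial by lifting a ray, a classical device in root finding [11].

**Theorem 3.** $N(n,2)=n$.

*Proof.* By Theorem 2(a), only the upper bound remains. Identify the plane with $\mathbb C$, and put $P_x(z)=\prod_j(z-x_j)$. Call $t\in(0,2\pi)$ *regular* for $x$ if no critical value of $P_x$ lies on the open ray $\{re^{it}:r>0\}$. At most $n-1$ angles are not regular.

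**The ordering:** For regular $t$ and $r>0$, the equation $P_x(z)=re^{it}$ has $n$ simple solutions. They form $n$ continuous curves in $r$. For large $r$, dividing them by $r^{1/n}e^{it/n}$ puts exactly one near each root of unity $e^{2\pi ij/n}$. Call that curve $z_j(x,t,r)$.

As $r\to0$, the multiset of solutions tends to the multiset of roots of $P_x$. Each curve eventually stays near a single root, and so it converges. The list of limits $c_t(x)$ is an ordering of $x$ that depends only on $P_x$ and $t$.

**Continuity:** Let $(x',t')\to(x,t)$ through regular pairs, with $(x,t)$ regular. Place disjoint closed discs of radius $\varepsilon$ around the distinct roots of $P_x$. Choose $0<r_0<R$ so that, uniformly near $(x,t)$, all solutions lie inside these discs for $r\le r_0$, and the labeling by roots of unity is valid for $r\ge R$.

On the compact interval $[r_0,R]$ the solutions for $(x,t)$ are simple, so the labeled curves vary continuously with $(x',t')$. Thus $z_j(x',t',r_0)$ eventually lies in the same disc as $z_j(x,t,r_0)$. Neither curve leaves that disc as $r$ decreases. Since $\varepsilon$ was arbitrary, $c_{t'}(x')\to c_t(x)$.

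**The count:** Take $t$ uniform on $(0,2\pi)$. Almost every $t$ is regular for all terms of a convergent sequence and for its limit, so Property 2 gives a robust frame. For fixed $x$, the map $t\mapsto c_t(x)$ is continuous on the regular angles and takes finitely many values. It is therefore constant on each of their at most $n$ intervals. ∎

In general we use a decision tree with soft tests, placing the thresholds so that few tests are undecided at once. The placement is in the spirit of Lebesgue's staggered brick coverings. The dimension count resembles the one used for separating invariants in [12].

**Theorem 4.** *For any finite group $G$, if $D=\dim V-\dim V^G\ge1$, then $N(G,V)\le D$. In particular $N(n,d)\le d(n-1)$. For point clouds, a frame meeting this bound can be evaluated with $\mathrm{poly}(n,d)$ arithmetic operations and comparisons, using rational constants of polynomial bit length.*

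*Proof.* Splitting off $V^G$, we may assume that $V=\mathbb R^D$.

**The procedure:** Let $A$ be a multiset of points. A *cut* $(k,i)$ separates the $i$ points lowest in coordinate $k$ from the rest. Its *width* is the difference between the $(i+1)$-th and the $i$-th smallest values of that coordinate. Unless all points of $A$ coincide, define the *ratio* of a cut as its width divided by the largest width of any cut.

Start with the multiset $A=\{gx:g\in G\}$. If all its points coincide, output that point. Otherwise test the cuts in a fixed order until one is accepted, keep the points below it, and begin a new round.

The *history* $v$ of a test is the string of all earlier outcomes. Each history has its own threshold $\theta_v\in(0,1)$. A cut of ratio $\rho$ is rejected if $\rho\le\theta_v$ and accepted if $\rho\ge(1+\eta)\theta_v$. In between, the test is *undecided*, and the probability of acceptance is interpolated linearly. We take $\eta>0$ small enough that $(1+\eta)\theta_v<1$ for all $v$.

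Some cut has ratio one, so every round ends in an acceptance. Accepted cuts have positive width and shrink $A$. The output is therefore well defined, and only finitely many histories can occur.

A history determines the cuts made so far and the next cut to be tested. Let $\Omega_v$ be the set of inputs for which the cuts already made have positive width and the remaining points do not all coincide. This set is open. On it, the next ratio $\rho_v(x)$ is continuous, semialgebraic and invariant under positive scaling. Neither $\Omega_v$ nor $\rho_v$ depends on the thresholds.

**Continuity:** Give each history an independent uniform seed, and accept when the seed is below the acceptance probability. Let $x'\to x$. Almost surely, no seed equals its acceptance probability at $x$. The run on $x'$ then eventually follows the run on $x$ until the latter stops.

At that moment, all remaining points for $x'$ are close to the output for $x$, and the output for $x'$ is one of them. So the outputs converge, and Property 2 applies.

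**The count:** For a set $J$ of $D$ distinct histories, consider

$$R_J=\Big\{(\rho_v(x))_{v\in J}:\ x\in\bigcap_{v\in J}\Omega_v,\ \|x\|=1\Big\}\subset\mathbb R^J.$$

Semialgebraic maps and closures do not increase dimension [13, §2.8]. Hence $\overline{R_J}$ has dimension at most $D-1$ and measure zero. There are finitely many sets $J$, so we can choose the thresholds with $(\theta_v)_{v\in J}\notin\overline{R_J}$ for all of them.

For small $\eta$, no input then has $D$ undecided tests. The binary tree of runs with positive probability branches at no more than $D-1$ nodes. It therefore has at most $D$ leaves.

**Point clouds in polynomial time:** Now let $D=d(n-1)$. We cut the cloud itself instead of its orbit. The state is an ordered list of blocks of points, initially a single block. An accepted cut replaces one block by its lower part followed by its upper part. We stop when the points within every block coincide, and output the concatenation.

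A cut of a block spans an interval on one coordinate axis. The coordinates of the *whole* cloud divide this interval into pieces, and we redefine the width as the length of the longest piece. This width is continuous, and it is positive exactly when the interval has positive length. Each round goes through the cuts of all blocks, and ratios are taken relative to the largest width over all blocks. The continuity proof is unchanged, since later cuts only reorder points within blocks.

There are at most $n-1$ rounds of at most $D$ tests each. Histories can thus be encoded as distinct positive integers $v<2^{nD}$. Set

$$B=2^{nD^2+1},\qquad\theta_v=\frac1{B+v},\qquad\eta=\frac1{2D(2B)^D}.$$

Every positive width is one of the $D$ gaps between consecutive sorted coordinates of the cloud. An undecided test compares two of these gaps, and we draw an edge between them. If $D$ tests were undecided, their edges would contain a cycle. Multiplying ratios around the cycle gives

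$$\prod_{v\in I}\rho_v=\prod_{v\in I'}\rho_v\tag{3}$$

for disjoint sets of histories with $1\le|I|+|I'|\le D$.

The polynomial $\prod_I(X+v)-\prod_{I'}(X+v)$ is nonzero. Its coefficients are integers of absolute value less than $B$, so $B$ is not a root. Hence $\prod_I(B+v)$ and $\prod_{I'}(B+v)$ are distinct positive integers of size at most $(2B)^D$. The larger exceeds the smaller by a factor of at least $1+(2B)^{-D}$. But (3) bounds this factor by

$$(1+\eta)^D<1+2D\eta=1+(2B)^{-D},$$

a contradiction. So there are at most $D$ runs, each of polynomial length, and we can enumerate them together with their probabilities. ∎

## 7. Discussion and Implication

Theorems 2 and 4 give $N(n,d)=\Theta(nd)$ whenever $2\le d\le2^{n/2}$. The size $d(n-1)$ that [3] achieved for distinct points is thus attainable on all clouds. For weighted graphs the two theorems give $(\frac12+o(1))n^2$, so the constant in Theorem 4 cannot be improved.

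For images, the input dimension already exceeds the number of phases, and Theorem 1 shows that no saving is possible. Its assumption on channels cannot simply be dropped: for $C=1$ and $L=s\ge2$, Theorem 4 gives a frame of size at most $s^2-1$.

Some limitations remain. For fixed $d\ge3$, we have not determined the leading coefficient of $N(n,d)$ between $d-1$ and $d$. The frames of Theorem 4 switch within very narrow bands, and we claim no useful Lipschitz bound. For general groups, including the action on graphs, selecting the copies may be expensive even though few are selected. Finally, all our statements concern invariant outputs.

## 8. A Toy Example

The planar frame can be worked out by hand for the cloud $\{-i,0,i\}$. Here $P(z)=z^3+z$, with critical values $\pm2i/(3\sqrt3)$. Their arguments cut $(0,2\pi)$ at $\pi/2$ and $3\pi/2$.

For a real right-hand side, the equation has one real solution and one in each half plane. As the right-hand side tends to zero, these tend to $0$, $i$ and $-i$. Reading off their labels near $t=0$, $t=\pi$ and $t=2\pi$ gives the average

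$$\tfrac14f(0,i,-i)+\tfrac12f(i,0,-i)+\tfrac14f(i,-i,0).$$

It uses three of the six orderings, which is the optimal worst-case number. For a cloud of 1024 points, Equation (2) and Theorems 3 and 4 give:

| Dimension | Upper bound $n^{2(d-1)}$ of [3] | Our lower bound | Our upper bound |
|---|---|---|---|
| $d=2$ | $2^{20}$ | 1024 | 1024 |
| $d=3$ | $2^{40}$ | 2046 | 3069 |

## 9. Conclusion

Repeatedly splitting a symmetric input exposes one cyclic symmetry at a time, and each such symmetry forces additional forward passes. For strided CNNs they add up to every phase. For point clouds and graphs they add up to the order of the input dimension, and we constructed frames of that size. Continuous invariance to permutations therefore costs a number of passes linear in the size of the input.
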